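# Note on relaxed CQ algorithms for the noiseless LASSO problem in ℓ²: a sharp convergence criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the split feasibility problem of finding $x\in\ell^2$ with $Ax=b$ and $\|x\|_1\le t$, where $A$ is a bounded operator and a solution is assumed to exist. The convergence theorems for the relaxed CQ algorithm and its Armijo modification do not cover this problem, because the sign vectors that serve as subgradients are unbounded. We take the $k$th sign vector on a window of $N_k$ coordinates, with windows increasing to the whole index set.

If $\sum 1/N_k=\infty$, both algorithms converge in norm to a solution whenever the windows contain the supports of the iterates or some solution satisfies $\|x\|_1<t$. Without either hypothesis norm convergence can fail, but weak convergence holds if zero entries receive the sign $\pm1$. If $\sum1/N_k<\infty$, then under the same convention both algorithms fail, from a suitable starting point, for every nonzero operator of finite rank. For the original algorithms with finitely supported data, we obtain norm convergence for all banded operators. In contrast, for a local operator with generic weights on $\mathbb Z^d$, $d\ge2$, the iterates started at zero can converge to a point that is not a solution.

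**Keywords** Split feasibility problem · Relaxed CQ algorithm · Armijo line search · LASSO · Strong convergence

## 1 Introduction

Let $V$ be a countably infinite set and $A$ a nonzero bounded linear operator from $\ell^2(V)$ to a real Hilbert space $H$. Given $b\in H$ and $t>0$, we consider the following problem.

$$\text{Find } x\in C:=\{x\in\ell^2(V):\|x\|_1\le t\}\ \text{ such that }\ Ax=b. \tag{1.1}$$

This is the noiseless LASSO problem, written as a split feasibility problem in the sense of Censor and Elfving [1], with target set $Q=\{b\}$.

Byrne's CQ algorithm [2] alternates a gradient step with the projection onto $C$. Yang [3] replaced $C$ by a half-space built from a subgradient, and Qu and Xiu [4] added an extragradient step with an Armijo line search. Weak convergence of relaxed methods in Hilbert spaces was established by Xu [5], by López et al. [6] and, for the method of Qu and Xiu, by Gibali, Liu and Tang [7]. These theorems require a finite constraint function whose subgradients are bounded on bounded sets.

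The paper [7] has two parts: a theorem in Hilbert spaces and an application to the LASSO problem in $\mathbb R^n$. We ask whether they can be combined. *Does the algorithm solve the LASSO problem in infinite dimensions?* The theorem does not apply. The $\ell^1$ norm is not finite on $\ell^2$, it has subgradients only at finitely supported points, and a sign vector with $N$ nonzero entries has norm $\sqrt N$.

For local operators and finitely supported data, the iterates have finite support, so the algorithm can be run unchanged. For a general operator, the signs must be truncated to a finite window. We treat both cases together and show that, for windows of size $N_k$, the dividing condition is

$$\sum_{k=0}^\infty\frac1{N_k}=\infty. \tag{1.2}$$

Under (1.2), Theorem 3.1 gives norm convergence for consistent problems if nothing is truncated or if the problem is strictly feasible. It gives weak convergence for every consistent problem when zero entries receive the sign $\pm1$. Theorems 3.2 and 3.3 show that (1.2) cannot be weakened and that the extra hypothesis for norm convergence cannot be dropped.

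For methods based on exact soft thresholding or exact projection onto $C$, norm convergence was studied by Daubechies et al. [8,9]. For general convex sets it fails, by Hundal's example [10]. The closest results on inexact choices of a constraint concern weak greedy algorithms [11,12] and remote projections onto convex sets [13]. In that language, an untruncated sign vector has weakness parameter $\omega_k=N_k^{-1/2}$. For monotone parameters, the general criterion for norm convergence of weak greedy algorithms is $\sum\omega_k/k=\infty$ [11,12], which excludes every power growth of $N_k$. Here $\sum\omega_k^2=\infty$ suffices, even with gradient steps for an arbitrary bounded operator in between.

We borrow three ideas. The use of symmetry to obtain norm convergence goes back to Bruck [14]. Comparing an iterate with a carefully chosen later one is due to Jones [15]. Our example of merely weak convergence uses slow rotation, as does [10].

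Section 2 fixes the notation and the half-spaces. Section 3 contains the convergence theorem and its sharpness. Section 4 treats the unchanged algorithms on lattices.

## 2 Preliminaries

We write $\|\cdot\|$ for Hilbert norms, $\mathbf 1_J$ for the indicator vector of a set $J$, and $\Omega$ for the solution set of (1.1). The problem is *strictly feasible* if $\|z\|_1<t$ for some $z\in\Omega$. We put

$$F(x)=A^*(Ax-b),\qquad L=\|A\|^2.$$

The following two facts are standard; see [16].

**Lemma 2.1** *If $D$ is nonempty, closed and convex, then $\langle x-P_Dx,z-P_Dx\rangle\le0$ for all $z\in D$. If $D$ is also a cone, then $\langle x,P_Dx\rangle=\|P_Dx\|^2=\|x\|^2-\operatorname{dist}(x,D)^2$.*

**Lemma 2.2** *Let $D\neq\emptyset$. If $\|x^k-z\|$ is nonincreasing for every $z\in D$, and all weak cluster points of $\{x^k\}$ lie in $D$, then $\{x^k\}$ converges weakly to a point of $D$.*

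The half-spaces are constructed under the following standing assumptions.

**(B1)** The *windows* $I_0\subseteq I_1\subseteq\cdots$ are nonempty finite sets with union $V$. We set $N_k=|I_k|$ and $|x|_k=\sum_{i\in I_k}|x_i|$.

**(B2)** At the iterate $x^k$, the *sign vector* $\xi^k\in\{-1,0,1\}^V$ vanishes outside $I_k$ and satisfies $\xi_i^kx_i^k=|x_i^k|$ for $i\in I_k$.

Define
$$C_k=\{x:\langle\xi^k,x\rangle\le t\}\supseteq C.$$
Clearly
$$\langle\xi^k,x^k\rangle=|x^k|_k,\qquad \|\xi^k\|^2\le N_k,\qquad |\langle\xi^j,x\rangle|\le|x|_k\quad(j\le k). \tag{2.1}$$

We call $\xi^k$ *full* if it has no zero entry in $I_k$, so that $\|\xi^k\|^2=N_k$. This is only a convention about the zero entries of $x^k$. We call a run *untruncated* if $x^k$ is supported in $I_k$ for every $k$.

**Remark 2.1** In an untruncated run, $\xi^k$ is a subgradient of $\|\cdot\|_1$ at $x^k$, and $C_k$ is exactly the half-space used in [7, Sect. 4]. In all cases,
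$$P_{C_k}v=v-\lambda\xi^k,\qquad \lambda=\frac{(\langle\xi^k,v\rangle-t)_+}{\|\xi^k\|^2},$$
with $\lambda=0$ if $\xi^k=0$. In particular, $\lambda\,(t-\langle\xi^k,P_{C_k}v\rangle)=0$.

## 3 Convergence of the relaxed CQ algorithms

### 3.1 The algorithms and the main result

**Algorithm 1** ([3]) Fix $\alpha\in(0,2/L)$ and set
$$x^{k+1}=P_{C_k}(x^k-\alpha F(x^k)).$$

**Algorithm 2** ([4,7]) Fix $\gamma>0$ and $l,\mu\in(0,1)$. Set
$$\bar x^k=P_{C_k}(x^k-\alpha_kF(x^k)),\qquad x^{k+1}=P_{C_k}(x^k-\alpha_kF(\bar x^k)),$$
where $\alpha_k$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which
$$\alpha_k\|F(x^k)-F(\bar x^k)\|\le\mu\|x^k-\bar x^k\|. \tag{3.1}$$

Since $F$ is $L$-Lipschitz, $\min\{\gamma,\mu l/L\}\le\alpha_k\le\gamma$. Both algorithms have the form
$$x^{k+1}=x^k-A^*y^k-\lambda_k\xi^k,\qquad\lambda_k\ge0, \tag{3.2}$$
with $y^k=\alpha(Ax^k-b)$ or $y^k=\alpha_k(A\bar x^k-b)$, respectively. All results below hold for both algorithms. Put
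$$\delta_k=\max\{\|Ax^k-b\|,\ \|y^k\|,\ \lambda_k\|\xi^k\|,\ \|x^{k+1}-x^k\|\}.$$
Since $x^{k+1}\in C_k$, we have
$$|x^k|_k\le t+\|\xi^k\|\delta_k. \tag{3.3}$$

The next lemma is the usual descent estimate (compare [7, (3.10)]), with the multiplier term retained.

**Lemma 3.1** *There is $a>0$, depending only on $L$ and the parameters of the algorithm, such that every $z$ with $Az=b$ satisfies*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\lambda_k\big(t-\langle\xi^k,z\rangle\big)-a\delta_k^2. \tag{3.4}$$

*Proof* Let $d=x^{k+1}-x^k$. Expand
$$\|x^{k+1}-z\|^2=\|x^k-z\|^2-\|d\|^2+2\langle d,x^{k+1}-z\rangle.$$
By (3.2) and Remark 2.1, it suffices to prove that
$$\Delta:=\|d\|^2+2\langle y^k,Ax^{k+1}-b\rangle\ge a\delta_k^2.$$

For Algorithm 1, put $r=Ax^k-b$. Then
$$\Delta\ge\|d\|^2-2\alpha\sqrt L\,\|r\|\|d\|+2\alpha\|r\|^2.$$
This form is positive definite in $(\|d\|,\|r\|)$, because $\alpha L<2$.

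For Algorithm 2,
$$\begin{aligned}\Delta={}&2\alpha_k\|A\bar x^k-b\|^2+\|x^{k+1}-\bar x^k\|^2+\|\bar x^k-x^k\|^2\\&+2\langle\bar x^k-x^k+\alpha_kF(\bar x^k),\,x^{k+1}-\bar x^k\rangle.\end{aligned}$$
By Lemma 2.1, the inner product is nonnegative when $F(\bar x^k)$ is replaced by $F(x^k)$. Hence (3.1) gives
$$\Delta\ge2\alpha_k\|A\bar x^k-b\|^2+(1-\mu)\big(\|x^{k+1}-\bar x^k\|^2+\|\bar x^k-x^k\|^2\big).$$

In both cases $\|d\|$, $\|Ax^k-b\|$ and $\|y^k\|$ are bounded by a constant times $\sqrt\Delta$. So is $\lambda_k\|\xi^k\|\le\|d\|+\sqrt L\|y^k\|$. ∎

For $z\in\Omega$ we have $t-\langle\xi^k,z\rangle\ge t-\|z\|_1\ge0$. Thus $\|x^k-z\|$ is nonincreasing, and
$$a\sum_k\delta_k^2\le\|x^0-z\|^2. \tag{3.5}$$
In particular, $Ax^k\to b$. If the problem is strictly feasible, (3.4) also gives $\sum_k\lambda_k<\infty$.

**Theorem 3.1** *Assume that $\Omega\ne\emptyset$ and $\sum1/N_k=\infty$. Let $x^0\in\ell^2(V)$.*

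*(i) If all sign vectors are full, then $\{x^k\}$ converges weakly to a solution of (1.1).*

*(ii) If the problem is strictly feasible or the run is untruncated, then $\{x^k\}$ converges in norm to a solution of (1.1), for any choice of sign vectors.*

*Proof* For $k\ge0$ and $\varepsilon>0$, let $\tau(k,\varepsilon)$ be the first index $n\ge k$ with $N_n\delta_n^2\le\varepsilon^2$. It exists by (3.5) and (1.2). For $n=\tau(k,\varepsilon)$, inequality (3.3) and the monotonicity of $N_j$ give
$$|x^n|_n\le t+\varepsilon,\qquad \delta_n\le\frac{\varepsilon}{\sqrt{N_j}}<\delta_j\quad(k\le j<n). \tag{3.6}$$
Next, for any $z\in\Omega$ and any $k\le n$, formulas (3.2) and (2.1) yield
$$\begin{aligned}\langle x^n-x^k,x^n-z\rangle&=-\sum_{j=k}^{n-1}\big(\langle y^j,Ax^n-b\rangle+\lambda_j\langle\xi^j,x^n-z\rangle\big)\\&\le\delta_n\sum_{j=k}^{n-1}\delta_j+(|x^n|_n+t)\sum_{j=k}^{n-1}\lambda_j.\end{aligned} \tag{3.7}$$

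(i) Fix $z\in\Omega$ and $\varepsilon>0$, and let $n=\tau(k,\varepsilon)$. Since the sign vectors are full, (3.6) gives
$$\lambda_j\le\frac{\delta_j}{\sqrt{N_j}}\le\frac{\delta_j^2}{\varepsilon}\qquad(k\le j<n).$$
Therefore, by (3.6) and (3.7),
$$\begin{aligned}\|x^k-x^n\|^2&=\|x^k-z\|^2-\|x^n-z\|^2+2\langle x^n-x^k,x^n-z\rangle\\&\le\|x^k-z\|^2-\|x^n-z\|^2+2\Big(1+\frac{2t+\varepsilon}{\varepsilon}\Big)\sum_{j\ge k}\delta_j^2.\end{aligned}$$
The right-hand side tends to zero as $k\to\infty$.

Every finite $J\subset V$ is eventually contained in $I_n$, so $\limsup_k\sum_{i\in J}|x_i^k|\le t+\varepsilon$. As $J$ and $\varepsilon$ are arbitrary, all weak cluster points lie in $C$. They lie in $\Omega$ because $Ax^k\to b$, and Lemma 2.2 applies.

(ii) Choose $\varepsilon_k>0$ with $\varepsilon_k(1+\sum_{j<k}\delta_j)\to0$, and put $n_k=\tau(k,\varepsilon_k)$. Then $\delta_{n_k}\le\varepsilon_k$, and (3.6) gives
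$$\limsup_k|x^{n_k}|_{n_k}\le t,\qquad \delta_{n_k}\sum_{j<n_k}\delta_j\le\varepsilon_k\sum_{j<k}\delta_j+\sum_{j\ge k}\delta_j^2\to0. \tag{3.8}$$
Passing to a subsequence, we may assume that $x^{n_k}\rightharpoonup p$. As in (i), $p\in\Omega$. Hence $\rho=\lim_k\|x^k-p\|$ exists, and we must show that $\rho=0$.

Suppose that the problem is strictly feasible, so that $\sum\lambda_j<\infty$. For fixed $m$, weak convergence together with (3.7) and (3.8) gives
$$\rho^2=\lim_k\langle x^{n_k}-x^m,x^{n_k}-p\rangle\le2t\sum_{j\ge m}\lambda_j.$$
Letting $m\to\infty$ shows that $\rho=0$.

In the remaining case, the run is untruncated and $\|p\|_1=t$. Then $\limsup_k\|x^{n_k}\|_1\le t$, and $x^{n_k}\to p$ coordinatewise. For every finite $J$ it follows that
$$\limsup_k\|x^{n_k}-p\|_1\le2\Big(t-\sum_{i\in J}|p_i|\Big).$$
The right-hand side can be made arbitrarily small, so again $\rho=0$. ∎

**Remark 3.1** The strictly feasible case extends to $C=\{R\le t\}$, where $R$ is any lower semicontinuous seminorm on a Hilbert space, possibly taking the value $+\infty$. Suppose that subgradients $\xi^k\in\partial R(x^k)$ exist with $\|\xi^k\|^2\le N_k$, where $N_k\ge1$ is nondecreasing and satisfies (1.2). If $Az=b$ and $R(z)<t$ for some $z$, then the iterates converge in norm to a solution. The proof is the same, with $R$ in place of $\|\cdot\|_1$ and $|\cdot|_k$.

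### 3.2 Sharpness

We first show that (1.2) cannot be weakened.

**Theorem 3.2** *Assume that $\Omega\ne\emptyset$, that $\sum1/N_k<\infty$, and that all sign vectors are full.*

*(i) If $A$ has finite rank, there is a starting point for which $\operatorname{dist}(x^k,C)\ge t$ for all $k$.*

*(ii) If $\ker A$ contains a nonzero element of $\ell^1$, the same conclusion holds after finitely many initial windows are discarded.*

*Proof* Let $w\in\ker A$ be a unit vector, and put
$$\Theta=\sum_j\frac{|w|_j^2}{N_j},\qquad x^0=3tw.$$
Then $\|x^0-z\|\le4t$ for $z\in\Omega$. By (3.2), the bound $\lambda_j\le\delta_j/\sqrt{N_j}$, the Cauchy–Schwarz inequality and (3.5),
$$\langle x^k,w\rangle\ge3t-\sum_j\lambda_j|w|_j\ge3t-4t\sqrt{\Theta/a}.$$
Since $\langle x,w\rangle\le t$ on $C$, it suffices to arrange that $\Theta\le a/16$.

If $A$ has rank $m$, choose $w$ supported on $m+1$ coordinates outside $I_{k_0}$. Then $\Theta\le(m+1)\sum_{j>k_0}1/N_j$. In case (ii), take $w\in\ell^1$ and discard the first $k_0$ windows. Then $\Theta\le\|w\|_1^2\sum_{j\ge k_0}1/N_j$. In both cases a large $k_0$ suffices. ∎

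**Remark 3.2** The convention at zero entries is not the cause of this failure. Allow arbitrary sign vectors, and for Algorithm 1 assume that $1/\alpha$ is not an eigenvalue of $G=A^*A$. Unrolling the iteration gives
$$x^k\in\Phi x^0+u+W,\qquad\dim W\le2k.$$
Here $\Phi$ is a product of factors $I-\alpha G$ or $I-\alpha_jG+\alpha_j^2G^2$, so it has dense range. The triple $(\Phi,u,W)$ is determined by the step sizes and sign vectors, and hence belongs to a countable family.

The vanishing of $2k+1$ prescribed entries of $x^k$ therefore confines $x^0$ to countably many proper closed affine subspaces. By Baire's theorem, there is a dense set of starting points for which $\|\xi^k\|^2\ge N_k-2k$ for all $k$. Monotonicity and $\sum1/N_k<\infty$ imply $N_k/k\to\infty$. So the preceding proof applies, with a larger $k_0$, to such starting points near $3tw$.

Next we show that the hypothesis in Theorem 3.1(ii) cannot be omitted.

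**Theorem 3.3** *Fix any windows with $\sum1/N_k=\infty$, and any algorithm parameters admissible for $L=1$. There is a problem (1.1), with $A$ an orthogonal projection and with a unique solution $p$, and a starting point such that $\|x^k-p\|^2\ge1/8$ for all $k$, for any choice of sign vectors.*

*Proof* **Construction.** For $q\ge1$ let $h_q=2^{-q}$ and $\sigma_q=2^{-2q-5}$. We list linear functionals $\varphi_1,\varphi_2,\dots$ on $\ell^2(\mathbb N)$ in consecutive blocks. Block $q$ consists of $\sigma_q^{-4}$ copies of $v\mapsto\sigma_q^3v_q$, followed by $v\mapsto v_q$. Set $\beta_j=\sigma_q^3$ for the copies and $\beta_j=\sigma_q$ for the last functional of the block.

Fix $o\in I_0$, and let $a$ be the constant of Lemma 3.1 for $L=1$. By (1.2) and (B1), we can choose alternately finite time intervals $T_1<T_2<\cdots$ and distinct coordinates $i_1,i_2,\dots\ne o$ such that
$$\sum_{k\in T_j}\frac1{N_k}\ge\frac1{a\beta_j^2},\qquad I_k\cap\{i_1,i_2,\dots\}=\{i_1,\dots,i_{j-1}\}\quad(k\in T_j).$$
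Define $U:\ell^2(\mathbb N)\to\ell^2(V)$ by
$$(Uv)_o=-\langle h,v\rangle,\qquad(Uv)_{i_j}=\varphi_j(v),$$
with all other entries zero. Then $\|v\|\le\|Uv\|\le2\|v\|$, so the range $Z$ of $U$ is closed. It does not contain $p=\mathbf 1_{\{o\}}$. Take $A=I-P_Z$, $b=Ap$ and $t=1$. For $v\neq0$,
$$\|p+Uv\|_1\ge1-\langle h,v\rangle+\|v\|_1>1.$$
Hence $\Omega=\{p\}$.

For $j\ge0$ define closed convex cones by
$$\psi_j(v)=\sum_{n\le j}|\varphi_n(v)|-\langle h,v\rangle,\qquad D_j=\{Uv:\psi_j(v)\le0\}.$$
Write $e^k=x^k-p$, and choose $e^0\in D_0$ of norm $1/2$. Then $\|e^k\|\le1/2$, and so $\xi_o^k=1$, for all $k$. Put $k_0=0$. By (3.5), each $T_j$ contains an index $k_j$ with $N_{k_j}\delta_{k_j}^2\le\beta_j^2$.

**Loss of norm between $k_j$ and $k_{j+1}$.** Let $w=Uv\in D_j$ and $k\le k_{j+1}$. Then $\langle\xi^k,w\rangle\le\psi_j(v)\le0$. Since $Aw=0$, formula (3.2) shows that $\langle e^k,w\rangle$ is nondecreasing in this range of $k$. Taking $w=P_{D_j}e^{k_j}$ and using Lemma 2.1, we obtain
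$$\|e^{k_{j+1}}\|^2\ge\|e^{k_j}\|^2-\operatorname{dist}(e^{k_j},D_j)^2. \tag{3.9}$$

The distance is zero for $j=0$. Let $j\ge1$ belong to block $q$, and write $P_Ze^{k_j}=Uv$. Then $\|v\|\le1/2$ and
$$\|e^{k_j}-Uv\|=\|Ax^{k_j}-b\|\le\delta_{k_j}.$$
Together with (3.3), this gives $|p+Uv|_{k_j}\le1+2\beta_j$. Hence $\psi_{j-1}(v)\le2\beta_j$.

We also have $|\varphi_j(v)|\le\beta_j$. For the copies this is immediate. For the last functional of the block, all the copies occur in $\psi_{j-1}$, so
$$|v_q|/\sigma_q\le\langle h,v\rangle+2\beta_j\le1.$$
Thus $\psi_j(v)\le3\beta_j$. Increasing $v_{q+1}$ by $3\beta_j/h_{q+1}$ makes $\psi_j$ nonpositive. Consequently
$$\operatorname{dist}(e^{k_j},D_j)\le\beta_j+12\cdot2^q\beta_j\le13\cdot2^q\beta_j.$$

The sum of $\beta_j^2$ over block $q$ is $2\sigma_q^2$. The total loss in (3.9) is therefore at most
$$338\sum_{q\ge1}4^q\sigma_q^2=\frac{338}{3072}<\frac18.$$
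Since $\|e^0\|^2=1/4$ and $\|e^k\|$ is nonincreasing, the theorem follows. ∎

## 4 Applications to local operators

In this section the algorithms are run without truncation. We use $\xi^k=\operatorname{sign}(x^k)$, with $\operatorname{sign}(0)=0$.

### 4.1 Banded operators

**Corollary 4.1** *Let $V=\mathbb Z$, let $A^*A$ be banded, and let $A^*b$ and $x^0$ have finite support. If $\Omega\ne\emptyset$, then both algorithms converge in norm to a solution.*

*Proof* Let $B\ge1$ bound the bandwidth. Start with an interval $I_0$ containing the supports of $A^*b$ and $x^0$, and enlarge it by $2B$ on each side at every step. The run is untruncated and $N_k=O(k)$, so Theorem 3.1(ii) applies. ∎

### 4.2 Failure in dimension two and higher

Let $B_\rho=\{-\rho,\dots,\rho\}^d$ and $s=3^d$, and let $K$ be convolution with $\mathbf 1_{B_1}$ on $\mathbb Z^d$. Given weights $\theta_i\in[1,1.1]$, define
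$$A(u,v)=u+K(\theta v),\qquad u,v\in\ell^2(\mathbb Z^d),$$
where $\theta v$ is the entrywise product. The problem is thus to decompose an image into single pixels and small boxes. For an integer $R\ge1$, take
$$b=\mathbf 1_{B_1}+\frac{\mathbf 1_{B_R}}{8|B_R|},\qquad t=\frac54,\qquad x^0=0.$$
The problem is strictly feasible, because
$$z=\Big(\frac{\mathbf 1_{B_R}}{8|B_R|},\ \frac{\mathbf 1_{\{0\}}}{\theta_0}\Big)$$
satisfies $Az=b$ and $\|z\|_1\le9/8$.

Let $\mathbb E_0$ be the field generated over $\mathbb Q$ by $\alpha$ for Algorithm 1, or by $\gamma$ and $l$ for Algorithm 2. We call the weights *generic* if they are algebraically independent over $\mathbb E_0$. For fixed parameters, independent uniformly distributed weights are almost surely generic.

**Theorem 4.1** *If $d=1$, the iterates converge in norm to a solution. If $d\ge2$, the weights are generic and $R$ is sufficiently large, they converge in norm to a point $x^\infty$ with*
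$$Ax^\infty=b,\qquad\|x^\infty\|_1\ge\frac43>t.$$

*Proof* Let $J_\rho$ consist of the $u$-coordinates in $B_\rho$ and the $v$-coordinates in $B_{\rho+1}$. We have $A^*r=(r,\theta Kr)$. Hence, for $\rho\ge R$, the map $F$ sends vectors supported in $J_\rho$ to vectors supported in $J_{\rho+2}$. The run is therefore untruncated for the windows $I_k=J_{R+4k}$, and Theorem 3.1(ii) settles the case $d=1$.

Let $d\ge2$. The main task is to show that exact cancellations cannot keep the supports small.

**Step 1: a front moves outwards.** Say that $x=(u,v)$ *has a front at $\rho$* if it is supported in $J_\rho$ and $v$ has one strict sign on the face
$$S_\rho=\{i\in B_{\rho+1}:i_1=\rho+1\}.$$
Suppose that $x$ has a front at $\rho\ge R$, that $x'$ is supported in $J_\rho$, and that $\alpha'>0$. On $S_{\rho+2}$, the $v$-component of $x'-\alpha'F(x)$ equals $-\alpha'\theta K^2(\theta v)$. Only the values of $v$ on $S_\rho$ contribute there. So $x'-\alpha'F(x)$ has a front at $\rho+2$.

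Since $\xi^0=0$, we have $\lambda_0=0$. The first computed point is a positive multiple of $(b,\theta Kb)$, which has a front at $R$. Each later point $x^k$ or $\bar x^k$ has the form above, where $x$ is the point computed just before it. Thus, for $k\ge1$, the iterate $x^k$ has a front at some $\rho\ge R+2(k-1)$. The corresponding faces are pairwise disjoint, and the $k$th has at least $R+k$ sites.

**Step 2: every nonzero multiplier involves a new weight.** Call $k$ *active* if $\lambda_k>0$. Write $\hat x^k=x^k$ and $\alpha_k=\alpha$ for Algorithm 1, and $\hat x^k=\bar x^k$ for Algorithm 2. For active $k$,
$$\lambda_k\|\xi^k\|^2=\langle\xi^k,x^k\rangle-t-\alpha_k\langle A\xi^k,A\hat x^k-b\rangle. \tag{4.1}$$
A nonzero multiplier in the computation of $\bar x^k$ obeys the same formula with $x^k$ in place of $\hat x^k$. By induction, a computed point with a front at $\rho$ has entries in $\mathbb E_0(\theta_i:i\in B_{\rho+1})$. When that point is $\hat x^k$, the multiplier $\lambda_k$ lies in the same field.

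Fix an active $k$ and a site $i$ on the front face of $\hat x^k$. Let $\mathbb E$ be generated over $\mathbb E_0$ by all weights other than $\theta_i$. Then $\lambda_j\in\mathbb E$ for $j<k$. The $v$-entry of $\hat x^k$ at $i$ is $c\theta_i$ with $0\ne c\in\mathbb E$, and all its other entries lie in $\mathbb E$.

The right-hand side of (4.1) is thus a polynomial in $\theta_i$ over $\mathbb E$. For Algorithm 1 it is cubic, with leading coefficient $\pm\alpha cs$. For Algorithm 2 it is quadratic, with leading coefficient
$$-\alpha_kc\,\big(K^2(\theta\operatorname{sign}v^k)\big)_i,$$
which is nonzero because $v^k$ has one strict sign on its front face. In both cases $\lambda_k\notin\mathbb E$.

**Step 3: the supports grow quadratically along the active steps.** The vectors
$$w_i=(-\theta_iK\mathbf 1_{\{i\}},\ \mathbf 1_{\{i\}})$$
belong to $\ker A$. By (3.2),
$$\langle x^k,w_i\rangle=-\sum_{n<k}\lambda_n\langle\xi^n,w_i\rangle. \tag{4.2}$$
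Let $j<k$ be active, and let $i$ lie on the front face of $x^j$. The terms with $n<j$ vanish, because the supports of $\xi^n$ and $w_i$ are disjoint. The term with $n=j$ does not vanish, because $\langle\xi^j,w_i\rangle\in\pm1+\theta_i\mathbb Z$.

If the last nonzero term has index $n>j$, then by Step 2 the number $\lambda_n$ lies outside a field containing $\theta_i$ and all earlier multipliers. In every case, therefore, $\langle x^k,w_i\rangle\ne0$. So $x^k$ has a nonzero entry in the support of $w_i$.

Let $k_1<k_2<\cdots$ be the active indices; note that $k_m\ge m$. Each coordinate belongs to the supports of at most $s$ vectors $w_i$. Counting the earlier fronts and the current one, we obtain
$$\|\xi^{k_n}\|^2\ge\max\Big\{\frac1s\sum_{m=1}^{n-1}(R+m),\ R+n\Big\}\ge\frac{n(R+n)}{4s}.$$
By (3.5) and the Cauchy–Schwarz inequality,
$$\sum_k\lambda_k\le\frac9{8\sqrt a}\Big(\sum_{n\ge1}\frac{4s}{n(R+n)}\Big)^{1/2}\longrightarrow0\qquad(R\to\infty). \tag{4.3}$$

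**Step 4: the iterates converge in norm.** Put $m_k=1+\|x^k\|_1$. By (3.3), $\lambda_km_k\le(1+t)\lambda_k+\delta_k^2$, so $\sum\lambda_km_k<\infty$. The point $z^k=(b-K(\theta v^k),v^k)$ satisfies
$$Az^k=b,\qquad\|z^k-x^k\|\le\delta_k,\qquad\|z^k\|_1\le Mm_k,$$
with $M$ independent of $k$. There are infinitely many $k$ with $m_k\le2\inf_{j\ge k}m_j$. For such $k$ and all $n\ge k$, Lemma 3.1 gives
$$\|x^n-z^k\|^2\le\delta_k^2+4M\sum_{j\ge k}\lambda_jm_j.$$
Hence $\{x^n\}$ is a Cauchy sequence. Its limit $x^\infty=(u,v)$ satisfies $Ax^\infty=b$.

**Step 5: the limit is infeasible.** By (4.2) and (4.3), $|\langle x^\infty,w_0\rangle|\le1/20$ for large $R$. Thus $|v_0|\le1.1\|u\|_1+1/20$.

Sum the equation $u+K(\theta v)=b$ over $B_1$. Since $|B_1\cap(i+B_1)|\le2s/3$ for $i\ne0$, and $s\ge9$, we get
$$s\le\|u\|_1+1.1\Big(\frac{2s}3\|v\|_1+\frac s3|v_0|\Big)\le1.1\Big(\frac{2s}3\|x^\infty\|_1+\frac s{60}\Big).$$
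Therefore $\|x^\infty\|_1\ge\frac{15}{11}-\frac1{40}>\frac43$. ∎

In this example both $\|x^{k+1}-x^k\|$ and $\|Ax^k-b\|$ tend to zero. So neither the stopping rule nor the objective value used in [7] would reveal the failure.

## 5 Conclusions

For the consistent LASSO problem in $\ell^2$, boundedness of the subgradients can be replaced by the sharp growth condition $\sum1/N_k=\infty$. Under this condition the convergence is strong if the run is untruncated or the problem is strictly feasible, and no anchoring step is needed. With finitely supported data, the unchanged algorithms work for all banded operators but can fail on planar lattices. For strictly feasible problems, the failure is removed by admitting only a bounded number of new coordinates into the sign vector at each step.

We have not determined whether Theorem 3.1(i) holds for sign vectors that are not full. Our proof also uses the linearity of the constraint $Ax=b$, so the case of a general convex target set $Q$ remains open.
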